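# One edge to spare: Approximating degree-bounded node-weighted Steiner trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of connecting $k$ terminals of an undirected graph by a cheap tree when nodes and edges have nonnegative costs and each node $v$ has a degree bound $b_v$. Ravi, Marathe, Ravi, Rosenkrantz and Hunt showed how to find a tree of cost $O(\log k)$ times optimum with degrees $O(b_v\log k)$. To our knowledge, their guarantee has not been improved for node costs and general degree bounds.

We give a deterministic polynomial-time algorithm that, whenever the bounds are feasible, finds a Steiner tree with degrees at most $b_v+1$. Its cost is at most $2(1+\ln k)$ times that of the cheapest tree obeying the bounds. Unless $P=NP$, the degree guarantee is best possible, and the cost guarantee is best possible up to a factor of $2+o(1)$. The result concerns Steiner trees; generalized Steiner forests are not covered.

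## 1 Introduction

### 1.1 Motivation

A switch in a communication network has a price and a limited number of ports. A designer must therefore control two measures at once: the total cost of the equipment and the degree of each node. When only links have costs, linear programming methods control both measures very well. When nodes have costs, the problem contains set cover, and much less is known. In this paper we show that one extra port per node is enough to obtain a logarithmic cost ratio, which is the best order possible even without degree bounds.

### 1.2 Degree-bounded node-weighted Steiner trees

The input is an undirected graph $G=(V,E)$, a set $R$ of $k\ge2$ terminals, and, for each node $v$, a rational cost $c(v)\ge0$ and an integer bound $b_v\ge1$. A Steiner tree is a tree in $G$ containing $R$, and its cost is the total cost of its nodes. The bounds are *feasible* if some Steiner tree has degree at most $b_v$ at each of its nodes $v$. We write $OPT_b$ for the minimum cost of such a tree.

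Two known limits apply to any algorithm. Their proofs are recalled in the Appendix.

**Observation 1.1** *Unless $P=NP$, no polynomial-time algorithm does either of the following on all feasible instances:*

*(a) find a Steiner tree that obeys the bounds, at any cost;*

*(b) for a fixed $\epsilon>0$ and all large $k$, find a Steiner tree of cost at most $(1-\epsilon)\ln k\cdot OPT_b$, with any degrees.*

For a uniform bound $b$, Ravi, Marathe, Ravi, Rosenkrantz and Hunt [15, Theorem 1.4] obtained degree $O(b\log\frac kb)$ and cost $O(\log k)\cdot OPT_b$. They listed a better degree guarantee among their main open problems. Their journal paper [16] allows individual bounds and gives degrees $O(b_v\log k)$. We reduce the violation to the smallest amount that Observation 1.1 permits. Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$.

**Theorem 1.2** *Given an undirected graph with nonnegative node costs, $k\ge2$ terminals and feasible degree bounds $b_v$, one can construct in deterministic polynomial time a Steiner tree in which each node $v$ has degree at most $b_v+1$ and whose cost is at most $2H_{k-1}\cdot OPT_b$.*

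The leading term $2\ln k$ of the cost ratio is the one that Klein and Ravi [10] obtained with no degree bounds at all.

### 1.3 Extension to costs on the edges

As in [15], subdivide each edge by a new nonterminal node that carries the cost of the edge, and give this node the bound 2. Trees whose leaves are terminals correspond to one another in the two graphs, with the same cost and the same degrees at the original nodes. This proves the following.

**Corollary 1.3** *Theorem 1.2 remains true when both nodes and edges have nonnegative costs.*

This appears to be new even when only edges have costs. For that case, the smallest violation we know of with a logarithmic or better cost ratio is three [13], although the cost ratio there is 2.

Section 2 reviews earlier work, and Section 3 develops our tools. Section 4 presents the algorithm and proves Theorem 1.2.

## 2 Related work

### 2.1 Approximating cost and degree together

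The edge-weighted results of [15] have been improved many times. For spanning trees, work of Könemann and Ravi [12], Chaudhuri et al. [3] and Goemans [7] led to the theorem of Singh and Lau [17], which gives cost at most $OPT_b$ and degrees at most $b_v+1$. For Steiner trees and forests, Lau and Singh [13] obtained cost $2\,OPT_b$ and degrees $b_v+3$; see also Lau and Zhou [14]. Under the triangle inequality, Fekete et al. [5] used minimum-cost flow to lower the degrees of a spanning tree.

These results do not carry over to node costs. Charging the cost of a node to each incident edge and applying [13] gives only the cost ratio $O(\max_v b_v)$. The directed algorithm of Guo et al. [9] takes quasi-polynomial time, has cost ratio $O(\log n\log k)$ on $n$-node graphs, and violates the bounds by a factor of $O(\log^2n)$. The closest predecessors of Theorem 1.2 therefore remain [15, 16].

### 2.2 Approximating a single measure

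For node costs alone, Klein and Ravi [10] repeatedly buy a spider of minimum cost per component merged. Guha and Khuller [8] improved the constant in their ratio. We use the greedy rule of [10] with a more general kind of spider.

For degrees alone, Fürer and Raghavachari [6] came within one of the optimum. Their recursive exchange procedure underlies our Lemma 3.3, which adds an account of the cost.

Bhattacharya, Farokhnejad and Wang [2] recast that procedure as merging the trees of a low-degree forest, and used augmenting chains to speed it up. With Saranurak [1], they encoded such chains as flows that alternate between forest paths and other edges. Our flow network has the same shape. Those papers treat spanning trees without costs, and [1] applies only a non-interfering subset of the chains it finds. We need two further facts: all the paths of a cheapest flow can be used together unless a cheaper merge exists (Lemma 4.1), and one of these two moves is always cheap compared with $OPT_b$ (Lemma 4.2).

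## 3 Background

### 3.1 Partial solutions and barriers

A *partial solution* is a forest $F\subseteq G$ that contains all terminals, satisfies $\deg_F(v)\le b_v+1$ at each of its nodes, and has no nonterminal of degree at most one. A forest with the first two properties can be *pruned* to a partial solution by repeatedly deleting such nonterminals. Pruning does not increase the number of trees.

Fix a partial solution $F$ with $p\ge2$ trees. Let $U=V(F)$ and $N=V\setminus U$. For $x,y$ in the same tree, $F[x,y]$ denotes the path between them. A node $v\in U$ is *full* if $\deg_F(v)=b_v+1$.

Root each tree at a node of degree at most one. The roots $\rho_1,\dots,\rho_p$ are terminals and are not full. Direct the edges of $F$ away from the roots and call them *tree arcs*. A full node $w$ has one entering tree arc and exactly $b_w$ leaving tree arcs. From any node of $U$, some path of tree arcs, possibly empty, leads to a terminal.

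For $S\subseteq N$, let $G_S$ be the subgraph of $G$ induced by $U\cup S$. One should think of $S$ as a set of nodes that we might buy.

**Definition:** A set $W$ of full nodes is a *barrier* for $S$ if any two nodes of $U\setminus W$ that are connected in $G_S-W$ are also connected in $F-W$. The set $S$ is *blocked* if it has a barrier.

Paths in a forest are unique, so the union of two barriers for $S$ is again a barrier. A blocked set $S$ thus has a largest barrier, which we denote by $W(S)$.

**Definition:** A *cell* of a blocked set $S$ is the node set $C$ of a component of $G_S-W(S)$ that meets $U$. The set $C\cap U$ induces a subtree of $F$, called the *core* of $C$. The node of the core nearest to the root is the *top* of $C$. If the top is not a root, the tree arc entering it is the *gate* of $C$.

The gate is the only tree arc that enters a cell from outside. A cell containing a root has that root as its top and has no gate. Since a barrier for a set is also a barrier for its subsets, we have the following.

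**Fact 3.1** *If $S\subseteq S'\subseteq N$ and $S'$ is blocked, then $S$ is blocked, $W(S')\subseteq W(S)$, and each cell of $S$ is contained in a cell of $S'$.*

### 3.2 Prices

For $a\in U$ and $y\in V\setminus\{a\}$, a *link* from $a$ to $y$ is an $a$–$y$ path in $G$ whose interior nodes lie in $N$. A single edge qualifies, even an edge of $F$. Let $\ell(a,y)$ be the least cost of the interior of such a link, or $\infty$ if there is none. Fix a link attaining this cost, and let $L(a,y)$ be its set of interior nodes.

We assign to each $w\in U$ a *price* $d(w)$ for making room for one more edge at $w$, along with a set $Z(w)\subseteq N$ of nodes to be bought. The procedure is an instance of Knuth's generalization of Dijkstra's algorithm [11].

Nodes that are not full receive $d(w)=0$ and $Z(w)=\emptyset$. Call a triple $(x,y,w)$ *eligible* if $x$ and $y$ are distinct priced nodes of one tree, $\ell(x,y)<\infty$, and $w$ is an unpriced node of $F[x,y]$. While there is an eligible triple, choose one minimizing $d(x)+d(y)+\ell(x,y)$ and set
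$$d(w)=d(x)+d(y)+\ell(x,y),\qquad Z(w)=Z(x)\cup Z(y)\cup L(x,y).$$
The remaining nodes receive the price $\infty$.

**Lemma 3.2** *(a) If $x\ne y$ lie in one tree and $w$ lies on $F[x,y]$, then $d(w)\le d(x)+d(y)+\ell(x,y)$.*

*(b) If $d(w)<\infty$, then $c(Z(w))\le d(w)$. Moreover, for every blocked $S\supseteq Z(w)$, the set $\{w\}\cup Z(w)$ lies in one cell of $S$.*

**Proof:** (a) A triple that becomes eligible when $v$ is priced has value at least $d(v)$. Hence prices are assigned in nondecreasing order. Assume the right side is finite. If $w$ is priced no later than the later of $x$ and $y$, then $d(w)\le\max\{d(x),d(y)\}$. Otherwise $(x,y,w)$ becomes eligible and stays so until $w$ is priced, and the inequality follows from the choice of a minimum.

(b) Use induction on the order of pricing. The cost bound is immediate. A node of $U$ that is not full lies in a cell. Suppose $w$ was priced by $(x,y,w)$. By induction, each of $\{x\}\cup Z(x)$ and $\{y\}\cup Z(y)$ lies in a cell. The link with interior $L(x,y)\subseteq S$ shows that these cells coincide and contain $L(x,y)$. Since $W(S)$ is a barrier, this cell contains $F[x,y]$, and hence $w$. □

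Define
$$\mu=\min\{d(x)+d(y)+\ell(x,y):\ x,y\in U\text{ lie in different trees}\}.\tag{1}$$
If $\mu$ is finite and attained by $x,y$, put $S_\mu=Z(x)\cup Z(y)\cup L(x,y)$. Then $c(S_\mu)\le\mu$. The set $S_\mu$ is not blocked, since otherwise Lemma 3.2(b) and the link would put $x$ and $y$ in the same cell.

### 3.3 Making room at a node

Let $C\subseteq V$ be such that $C\cap U$ induces a subtree $A$ of $F$, and let $x\in C$.

**Definition:** An *opening* of $C$ at $x$ is a tree $B$ in $G[C]$ that contains $V(A)\cup\{x\}$ and has the following property. When $A$ is replaced by $B$ in $F$, every node $v$ has degree at most $b_v+1$, and $x$ has degree at most $b_x$.

**Definition:** An *anchor* of $x$ in $C$ is a node $a\in C\cap U$ together with an $a$–$x$ path $Q$ in $G[C]$, possibly a single node, such that $V(Q)\setminus\{a\}\subseteq N$ and
$$d(a)+c(V(Q)\setminus\{a\})\le c(C\cap N).$$

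**Lemma 3.3** *Let $S\subseteq N$.*

*(a) If $S$ is blocked, one can compute in polynomial time the cells of $S$ and, for every cell $C$ and every $x\in C$, an opening of $C$ at $x$ and an anchor of $x$ in $C$.*

*(b) If $S$ is not blocked, then $c(S)\ge\mu$, and one can compute in polynomial time a partial solution with at most $p-1$ trees whose nodes lie in $U\cup S$.*

**Proof:** We maintain a set $W$ of full nodes and a family of disjoint *regions*, one for each component of $F-W$. A region consists of the nodes of its component and some nodes of $S$. For each node of each region, we store an opening and an anchor in that region. We also maintain that $W$ contains every barrier for $S$.

Initially $W$ consists of all full nodes, and the regions contain no nodes of $S$. Each component is an opening at each of its nodes, and each such node is its own anchor. We apply the following two steps for as long as possible.

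*Grow.* Suppose $z\in S$ lies in no region and is adjacent to a node $x$ of a region. Add $z$ to that region. Appending the edge $xz$ to the opening at $x$ gives an opening at $z$, since $b_z\ge1$. Appending it to the anchor path of $x$ gives an anchor of $z$.

*Join.* Suppose an edge $xy$ has its ends in distinct regions $C$ and $C'$, whose components in $F-W$ are $A$ and $A'$. This edge is not in $F$. Let $a$ and $a'$ be the anchors of $x$ and $y$. Their paths and the edge $xy$ form a link in $G_S-W$, so
$$d(a)+d(a')+\ell(a,a')\le c((C\cup C')\cap N).\tag{2}$$
This link avoids every barrier for $S$. There are two cases.

**Case 1:** $a$ and $a'$ lie in different trees. Then $S$ has no barrier, and (2) gives $\mu\le c(S)$. Replace $A$ and $A'$ by the openings at $x$ and $y$, add the edge $xy$, and prune. This is the partial solution required in (b), and we stop.

**Case 2:** $a$ and $a'$ lie in the same tree. Let $X$ be the set of nodes of $W$ on $F[a,a']$. It is nonempty because $A\ne A'$. Because of the link, no barrier for $S$ meets $X$. Remove $X$ from $W$.

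Now $X$ and several old components, including $A$ and $A'$, form a single component $\hat A$ of $F-W$. The other components are unchanged. The region of $\hat A$ is the union of $X$ and the regions of the absorbed components.

A node of an absorbed region keeps its anchor. Its opening is extended by the edges of $\hat A$ outside its old component, which leaves the modified forest unchanged.

A node $w\in X$ is its own anchor, by (2) and Lemma 3.2(a). To build an opening at $w$, start with $\hat A$, replace $A$ and $A'$ by the old openings at $x$ and $y$, and add $xy$. These two openings lie in disjoint regions, so every node $v$ still has degree at most $b_v+1$. The only cycle passes through $w$, because $w$ separates $A$ from $A'$ in $\hat A$. Deleting an edge of this cycle at $w$ gives the opening.

Each step that does not stop the procedure places a new node in a region, so there are at most $|V|$ such steps. If neither step applies, the regions are exactly the components of $G_S-W$ that meet $U$. Then $W$ is a barrier containing all barriers. Hence $W=W(S)$, the regions are the cells, and (a) holds. □

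### 3.4 A rerouting lemma

The next lemma turns a flow into a forest. When directions are ignored, two arcs with the same ends count as a cycle.

**Lemma 3.4** *Let $\bar F$ be a forest of $p$ rooted trees, directed away from the roots. Let $s$ be an extra node, and let $J$ be a set of extra arcs with tails in $V(\bar F)$ and heads in $V(\bar F)\cup\{s\}$. Suppose $\bar F+J$ contains $r$ arc-disjoint paths from distinct roots to $s$. Then one can find in polynomial time a set of arcs of $\bar F+J$ such that:*

- *ignoring directions, they form a forest on $V(\bar F)\cup\{s\}$ with $p-r+1$ trees;*
- *$s$ has degree at most $r$ in this forest;*
- *each node of $\bar F$ that is not the tail of an arc of $J$ has degree at most its degree in $\bar F$.*

**Proof:** Call the $r$ given roots *sources*. Among all arc sets that form a $0/1$ flow sending one unit from each source to $s$, let $Y$ contain the fewest arcs of $J$. One minimum-cost flow computation finds $Y$.

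Call a node of $\bar F$ *turned* if it is a source or if its entering arc in $\bar F$ belongs to $Y$. Each turned node selects one of its leaving arcs in $Y$; such an arc exists by flow conservation. Every other nonroot node of $\bar F$ selects its entering arc in $\bar F$. The remaining $p-r$ roots and $s$ select nothing. An arc selected by its tail is in $Y$, and an arc selected by its head is not. Hence no arc is selected twice.

Suppose the selected arcs contain a cycle $K$. Since $K$ has as many arcs as nodes, each node of $K$ selects an arc of $K$. We can therefore traverse $K$ by leaving each node along the arc it selects. This traversal follows arcs of $Y$ forwards and arcs of $\bar F$ outside $Y$ backwards. Consequently the symmetric difference of $Y$ and $K$ is a flow with the same sources and sink. As $\bar F$ is a forest, $K$ contains an arc of $J$, and all such arcs of $K$ belong to $Y$. This contradicts the choice of $Y$.

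The selected arcs thus form a forest. It has $p-r+1$ trees, since that many nodes select nothing. Every selected arc at $s$ is in $Y$, so $s$ has degree at most $r$.

Finally, let $v\in V(\bar F)$ be the tail of no arc of $J$, and suppose $j$ arcs of $Y\cap J$ enter $v$. The arcs of $Y$ leaving $v$ all belong to $\bar F$. There are $j+1$ of them if $v$ is turned, and $j$ otherwise. In both cases exactly $j$ of them are not selected by $v$. Being in $Y$, they are not selected by their heads either. So $v$ gains at most $j$ arcs and loses at least $j$. □

## 4 Approximating both the degree and the cost: Proof of Theorem 1.2

Every Steiner tree pays for all the terminals, so it is enough to prove the theorem when terminals have cost zero. We assume this from now on.

### 4.1 Overview

The algorithm maintains a partial solution and merges its trees greedily. It never discards a node for being full. Instead, it may pay the price of making room at that node. It may also attach a new edge to the node and detach one of its children, whose subtree must then be attached elsewhere. Chains of such moves are paths in the following network.

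For $s\in N$, the network $D_s$ has node set $U\cup\{s\}$ and two kinds of arcs.

- The tree arcs have capacity one and cost zero.
- For $a\in U$ and $y\in(U\cup\{s\})\setminus\{a\}$, there is a *jump* $(a,y)$ of unlimited capacity and cost $d(a)+\ell(a,y)$, provided this cost is finite.

**Definition:** A *spider* with center $s\in N$ consists of $r$ simple paths in $D_s$, called *legs*, where $2\le r\le b_s$. The legs run from distinct roots to $s$, and no two of them share a tree arc. The *cost* of the spider is $c(s)$ plus the costs of its legs. Its *quotient cost* is its cost divided by $r$.

### 4.2 The Algorithm

**Input:** A node-weighted graph $G$, terminals $R$, and feasible bounds $b_v$.

**Output:** A Steiner tree with degrees at most $b_v+1$ and cost at most $2H_{k-1}OPT_b$.

1. Let $F$ be the forest with node set $R$ and no edges.
2. While $F$ has more than one tree, repeat Steps 3–6.
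3. Root the trees of $F$. Compute the prices and the value $\mu$ of (1).
4. Find a spider of minimum quotient cost $q$. If there is no spider, set $q=\infty$.
5. If $\mu\le2q$, replace $F$ by the partial solution that Lemma 3.3(b) gives for $S_\mu$.
6. Otherwise, replace $F$ by the partial solution that Lemma 4.1 below gives for the spider.
7. Output $F$.

To carry out Step 4, try every $s\in N$ and every $r$ with $2\le r\le\min\{b_s,p\}$. Join a new source to each root by an arc of capacity one and cost zero, and compute an integral minimum-cost flow of value $r$ to $s$. Since costs are nonnegative, the paths in a decomposition of this flow form a cheapest spider with center $s$ and $r$ legs. The prices are obtained from link costs by $O(|V|)$ additions, so all numbers have polynomial length.

### 4.3 Performance guarantee

The guarantee rests on two lemmas about an iteration that begins with $p\ge2$ trees.

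**Lemma 4.1** *Suppose $2q<\mu$. Given a spider with $r$ legs and quotient cost $q$, one can compute in polynomial time a partial solution with at most $p-r+1$ trees whose nodes outside $U$ cost at most $rq$ in total.*

**Lemma 4.2** *If the bounds are feasible, then $\min\{\mu/2,\,q\}\le OPT_b/(p-1)$.*

In particular, $\mu$ is finite whenever the test in Step 5 succeeds. We prove the two lemmas in turn and then add up the costs.

### 4.4 Turning a spider into a merge

We now prove Lemma 4.1. Let the spider have center $s$ and legs $P_1,\dots,P_r$.

Any two legs together cost at most $2q$. This is clear for $r=2$. For $r\ge3$, no leg costs more than $q$, since dropping such a leg would lower the quotient cost.

Let $S_i$ be the union of the sets $Z(a)\cup L(a,y)$ over the jumps $(a,y)$ of $P_i$. By Lemma 3.2(b), $c(S_i)$ is at most the cost of $P_i$. For $i\ne j$ we thus have $c(S_i\cup S_j)\le2q<\mu$. By Lemma 3.3(b), the set $S_i\cup S_j$ is blocked, and hence so is $S_i$.

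Say that $P_i$ *visits* a cell if some node of $P_i$ other than $s$ lies in it.

**Claim 4.3** *Let $S\supseteq S_i$ be blocked.*

*(a) For each jump $(a,y)$ of $P_i$, the set $\{a\}\cup Z(a)\cup L(a,y)$ lies in one cell of $S$. If $y$ lies in a cell of $S$, it lies in this one.*

*(b) If $P_i$ visits a cell of $S$, then it either starts at the top of that cell or enters it through the gate. The nodes of $P_i-s$ in the cell are consecutive on $P_i$.*

**Proof:** Lemma 3.2(b) puts $\{a\}\cup Z(a)$ in a cell. The link from $a$ to $y$ has its interior in $S$, which gives the rest of (a). By (a), no jump of $P_i$ enters a cell from outside. The gate is therefore the only way in, and a simple path uses it at most once. If $P_i$ starts in the cell, there is no gate. This proves (b). □

Call the cells of $S_i$ visited by $P_i$ the *cells of leg $i$*.

**Claim 4.4** *For $i\ne j$, each cell of leg $i$ is disjoint from $P_j$ and from every cell of leg $j$. In particular, it does not contain $s$.*

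**Proof:** The two legs start at different roots and share no tree arc. By Claim 4.3(b), no cell of $S_i\cup S_j$ is visited by both.

Suppose $s\in S_i$. By Claim 4.3(a), $s$ lies in a cell of $S_i\cup S_j$ visited by $P_i$. The last arc of $P_j$ is a jump into $s$, so its tail lies in the same cell, again by Claim 4.3(a). This is impossible. Thus $s\notin S_i$, and no cell of leg $i$ contains $s$.

By Fact 3.1, each cell of leg $i$ lies in a cell of $S_i\cup S_j$ visited by $P_i$. The same holds for leg $j$ and $P_j$. The claim follows. □

We next remove the jumps from the legs. Let $C$ be a cell of leg $i$. The path $P_i$ passes through $C$ once, beginning at its top. We modify this passage according to the arc on which it leaves.

- Suppose $P_i$ leaves $C$ on a tree arc. Replace its part inside $C$ by the path of tree arcs from the top to the tail of that arc. This path lies in the core of $C$.
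- Suppose $P_i$ leaves $C$ on a jump $(a,y)$. Let $xy$ be the last edge of the corresponding link, so that $x\in C$. Call $xy$ the *exit edge* of $C$. Contract the core of $C$ to a single node, and replace the passage by a new arc from this node to $y$.

Do this for all cells of all legs; these cells are pairwise disjoint. Let $\bar F$ be the contracted forest and $J$ the set of new arcs. Every jump of $P_i$ starts in a cell of leg $i$, so the modified legs are paths in $\bar F+J$ from distinct roots to $s$. They are arc-disjoint by Claim 4.4.

The head $y$ of an exit edge of leg $i$ lies in no cell of $S_i$, by Claim 4.3(a). It is a node of $P_i$, so it lies in no cell of another leg either. Thus each contracted node meets exactly one arc of $J$, namely the one representing its own exit edge.

Apply Lemma 3.4 to $\bar F$ and $J$. In the resulting forest, replace each contracted node by an opening of its cell $C$ at the end $x\in C$ of its exit edge. Lemma 3.3(a) supplies these openings. Restore the selected tree arcs as edges of $F$ and the selected arcs of $J$ as exit edges.

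The openings are disjoint trees. Each contains the nodes of its core and avoids $s$ and all uncontracted nodes of $\bar F$. We therefore obtain a forest in $G$ that contains $U$ and has $p-r+1$ trees. It remains to check its degrees.

- An uncontracted node has degree at most its degree in $F$.
- The center has degree at most $r\le b_s$.
- The edges leaving an opened cell are some of the edges of $F$ that left its core, and possibly the exit edge at $x$. By the definition of an opening, each node $v$ of this cell has degree at most $b_v+1$.

All new nodes lie in $\{s\}\cup S_1\cup\dots\cup S_r$, which costs at most $rq$. Pruning completes the proof of Lemma 4.1. □

### 4.5 An averaging argument

We now prove Lemma 4.2. The constructions in this subsection are used only in the analysis.

Let $\delta$ be any real number with $0<\delta\le\min\{\mu/2,q\}$. It suffices to show that $(p-1)\delta\le OPT_b$. By Lemma 3.3(b), every subset of $N$ of cost less than $2\delta$ is blocked.

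Let $T^*$ be a Steiner tree of cost $OPT_b$ that obeys the bounds. Direct its edges towards the terminal $\rho_p$ and call them *optimal arcs*. Let $M$ be the directed multigraph formed by the tree arcs and the optimal arcs. An edge common to $F$ and $T^*$ gives two distinct arcs.

Let $w$ be a full node. Since $w\ne\rho_p$, at most $b_w-1$ optimal arcs enter $w$. Hence at most $b_w$ arcs of $M$ enter $w$, while exactly $b_w$ tree arcs leave it. This is where the spare edge is used. Fix an injection
$$\pi_w:\{\text{arcs of }M\text{ entering }w\}\longrightarrow\{\text{tree arcs leaving }w\}.$$

**Definition:** For a blocked set $S$, an *$S$-walk* is a directed walk in $M$ that starts at a root and satisfies two conditions.

- All its nodes, except possibly the last, lie in $U\cup S$.
- Whenever it enters a node $w\in W(S)$ on an arc $e$ and continues, its next arc is $\pi_w(e)$.

By Fact 3.1, an $S$-walk is also an $S'$-walk for every blocked $S'\supseteq S$.

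**Claim 4.5** *Let $S$ be blocked.*

*(a) Every node of an $S$-walk that belongs to $(U\cup S)\setminus W(S)$ lies in a cell of $S$. The walk can enter a cell only through its gate.*

*(b) Two $S$-walks from different roots share no arc and meet no common cell.*

**Proof:** (a) The walk starts in a cell. An arc with its tail in a cell has its head in the same cell, in $W(S)$, or outside $U\cup S$. An arc of the walk with its tail in $W(S)$ is a tree arc, so it either ends in $W(S)$ or is a gate. Induction along the walk gives (a).

(b) List, in order of occurrence, the cells met and the arcs used by the first walk. Suppose some item is shared with the second walk, and consider the earliest one.

If it is a cell containing a root, both walks start at that root, which is excluded. If it is any other cell, both walks use its gate, which is an earlier item.

If it is an arc $e$ with its tail in a cell, that cell is an earlier shared item. Otherwise the tail of $e$ is a node $w\in W(S)$, which is not a root. Both walks then use $\pi_w^{-1}(e)$ immediately before $e$, and this arc is an earlier shared item. Each case is contradictory. □

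**Claim 4.6** *If $S$ is blocked and $i<p$, then some $S$-walk from $\rho_i$ ends in $N\setminus S$ and never returns to a cell it has left.*

**Proof:** Start at $\rho_i$, which is the top of its cell, and extend the walk by the following rules.

- At the top of a cell $C$, follow tree arcs down to a terminal and then optimal arcs towards $\rho_p$. End this passage at the first node outside $C$.
- At a node $w\in W(S)$, follow $\pi_w$.
- At a node of $N\setminus S$, stop.

The first rule does lead out of $C$. Indeed $\rho_p\notin C$, by Claim 4.5(b) applied to our walk and the walk consisting of $\rho_p$ alone. By Claim 4.5(a), one of the rules always applies.

Suppose some arc is repeated, and consider the first repetition. If the tail of this arc is a node $w\in W(S)$, then the preceding arc was also repeated, because $\pi_w$ is injective. Otherwise the tail is in a cell $C$. A single passage through $C$ uses distinct arcs, so the walk has returned to $C$. Then $C$ has a gate and contains no root, so both passages were preceded by the gate. Either way there was an earlier repetition.

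Thus no arc is repeated, and the walk must stop. It never returns to a cell, since that would repeat a gate. □

For each $i<p$ we now grow a set $S_i$, starting from $S_i=\emptyset$. (These sets are unrelated to those of Section 4.4.) Take an $S_i$-walk $\omega_i$ from $\rho_i$ as in Claim 4.6, and let $s_i$ be its last node. If $c(S_i)+c(s_i)<\delta$, add $s_i$ to $S_i$ and repeat. Otherwise stop. The set $S_i$ stays blocked throughout, and at the end
$$c(S_i)<\delta\le c(S_i)+c(s_i).\tag{3}$$

From now on $S_i$, $\omega_i$ and $s_i$ denote the final values. Every node of $S_i\cup\{s_i\}$ is the last node of some $S_i$-walk from $\rho_i$. Each such node belongs to $T^*$, since only optimal arcs enter nodes of $N$.

For $i\ne j$, the set $S_i\cup S_j$ costs less than $2\delta$ and so is blocked. Applying Claim 4.5 to this set gives two facts.

(i) An $S_i$-walk from $\rho_i$ and an $S_j$-walk from $\rho_j$ share no arc.

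(ii) The set $S_j$ is disjoint from $S_i\cup\{s_i\}$. Indeed, a common node would lie in a cell of $S_i\cup S_j$ met by walks from both roots.

Let $\Sigma=\{s_1,\dots,s_{p-1}\}$, and for $s\in\Sigma$ let $I_s=\{i:s_i=s\}$. By (ii), the sets $\Sigma,S_1,\dots,S_{p-1}$ are pairwise disjoint subsets of $V(T^*)$. Therefore
$$\sum_{s\in\Sigma}\Big(c(s)+\sum_{i\in I_s}c(S_i)\Big)\le OPT_b.\tag{4}$$

**Claim 4.7** *For every $s\in\Sigma$, we have $c(s)+\sum_{i\in I_s}c(S_i)\ge|I_s|\,\delta$.*

**Proof:** Put $r=|I_s|$. For $r=1$ this is (3), so let $r\ge2$. By (i), the walks $\omega_i$ with $i\in I_s$ reach $s$ on distinct optimal arcs. Hence $r\le b_s$. We turn these walks into the legs of a spider.

Let $C$ be a cell of $S_i$ met by $\omega_i$, and let $(x,y)$ be the arc on which $\omega_i$ leaves it. Then $y\in W(S_i)\cup\{s\}$. By Lemma 3.3(a), $x$ has an anchor $a$ in $C$. The anchor path followed by the edge $xy$ is a link from $a$ to $y$. So $D_s$ contains the jump $(a,y)$, at cost at most $c(C\cap N)$. Replace the passage through $C$, including the arc $(x,y)$, by the path of tree arcs from the top of $C$ to $a$, followed by this jump.

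Do this for every cell met by $\omega_i$. The other arcs of $\omega_i$ leave nodes of $W(S_i)$ and are tree arcs. We obtain a walk in $D_s$ from $\rho_i$ to $s$. The cells are disjoint and each is passed once, so this walk costs at most $c(S_i)$.

Every tree arc of the new walk lies on some $S_i$-walk from $\rho_i$: take a prefix of $\omega_i$, followed if necessary by a path inside a core. By (i), the new walks for different $i\in I_s$ share no tree arc. Shortening them to simple paths gives a spider with $r$ legs. Its cost is at most the left side of the claim, and at least $rq\ge r\delta$. □

The sets $I_s$ partition $\{1,\dots,p-1\}$. Claim 4.7 and (4) give $(p-1)\delta\le OPT_b$, which proves Lemma 4.2. □

### 4.6 A potential function argument

Give a partial solution with $p$ trees the potential $2H_{p-1}OPT_b$. Consider an iteration that begins with $p$ trees and ends with $p'$, and put $\lambda=\min\{\mu/2,q\}$.

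Let $r=2$ if Step 5 makes the change, and let $r$ be the number of legs if Step 6 does. By Lemmas 3.3(b) and 4.1, we have $p-p'\ge r-1\ge1$, and the nodes added to $F$ cost at most $r\lambda$. Since $r\le2(r-1)$, Lemma 4.2 yields
$$r\lambda\le\frac{2(p-p')}{p-1}\,OPT_b\le2\,(H_{p-1}-H_{p'-1})\,OPT_b.$$
Thus the cost of $F$ rises by no more than the potential falls. The initial cost is zero and the initial potential is $2H_{k-1}OPT_b$, so the output costs at most this amount.

There are at most $k-1$ iterations, each taking polynomial time. The output is a partial solution with one tree, so it is a Steiner tree with degrees at most $b_v+1$. Theorem 1.2 follows. □

## 5 Conclusions and Open problems

For Steiner trees with node and edge costs and feasible degree bounds, the best possible degree violation and the best possible order of the cost ratio can be achieved together. Three questions remain.

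1. The papers [15, 16] also treat generalized Steiner forests. Our proof does not extend to them, since Claim 4.6 needs the optimum to connect every terminal to one root. Do node-weighted forests admit logarithmic cost with an additive constant violation?
2. When only edges have costs, can degrees $b_v+1$ be combined with a constant cost ratio for Steiner trees?
3. Can the leading constant 2 in Theorem 1.2 be lowered without weakening the degree guarantee?

## Appendix: Hardness results

We recall the standard reductions behind Observation 1.1.

For (a), make every node a terminal and set every bound to 2. A Steiner tree obeying these bounds is a Hamiltonian path.

For (b), we use the reduction from set cover given in [10]. Given an instance with $m$ elements, create a terminal of cost zero for each element. For each set, create a node of cost one adjacent to its elements. Add one more terminal of cost zero, adjacent to all set nodes, and let every bound be $|V|$.

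The set nodes of any Steiner tree form a cover, and every cover yields a Steiner tree of the same cost. Dinur and Steurer [4] proved that, for every fixed $\epsilon'>0$, approximating set cover within $(1-\epsilon')\ln m$ is NP-hard. Since $k=m+1$, taking $\epsilon'=\epsilon/2$ proves (b). □
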